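\documentclass[12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\journal{arXiv}

\newcommand{\ess}{\mathcal{E}}
\newcommand{\rk}{\mathrm{rank}_{\mathrm{B}}}
\newcommand{\Z}{\mathbb{Z}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newdefinition{remark}{Remark}
\newdefinition{example}{Example}

\begin{document}

\begin{frontmatter}

\title{Iterating the Essential Part of a Boolean Matrix: Sharp Bounds and Extremal Constructions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The essential part of a Boolean matrix $I$, introduced by Belohlavek and Trnecka, is a sparser matrix whose factorizations lift to factorizations of $I$. The reduction may be repeated, and we determine how many repetitions can be needed before the matrix stops changing. For $n\times n$ matrices the maximum is $n\log_2 n+O(n)$, and a formula of the same precision holds for rectangular matrices, including exponentially tall ones. For matrices with $m$ columns and any number of rows, the maximum is less than the Fibonacci number $F_{m+3}$, and its exact rate of growth is the golden ratio. For matrices of Boolean rank at most $r$, it is $2^r$ up to a polynomial factor. We also show that the whole iteration can be computed in cubic time.
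\end{abstract}

\end{frontmatter}

\section{Introduction}

An exact Boolean matrix factorization (BMF) of a matrix $I$ is a covering of its $1$s by rectangles. Belohlavek and Trnecka \cite{BeTr} singled out a matrix $\ess(I)\leq I$, the essential part of $I$, such that maximal rectangles of $I$ which cover $\ess(I)$ automatically cover $I$. They showed that every factorization of $\ess(I)$ yields one of $I$ with no more factors. Among their topics for further work they listed the passage to $\ess(\ess(I))$ and to higher iterates, and an algorithm based on this idea appeared later \cite{BeOuTr}.

How long can this iteration run? The question does not seem to have been asked. Every step deletes at least one $1$, which gives the bound $n^2$ for $n\times n$ matrices, and the incidence matrix of a path needs linearly many steps. We show that the truth lies strictly in between: the maximum number of steps is at most $n\log_2 n+1$ and at least $n\log_2 n-O(n)$.

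The reason is that the iteration contains a Euclidean algorithm. The operator $\ess$ subtracts rows from rows and columns from columns, but we prove that the subtractions of one kind cannot keep those of the other kind going. Every run therefore contains a single chain in which each remainder is subtracted in the next step, and each subtraction in the chain halves a set on average. To attain the resulting bound, we construct matrices in which the rows are halved one at a time, each about $\log_2 n$ times.

The same chains let us treat two other parameters of Boolean data. With $m$ attributes and any number of objects, the maximum number of steps is $\varphi^m$ up to a polynomial factor, where $\varphi=(1+\sqrt5)/2$. With $r$ factors it is $2^r$ up to a polynomial factor. The last construction also shows that the Boolean rank of $\ess(I)$ can be exponential in that of $I$. We finish with a method for computing all the iterates and with some open problems.

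\section{Preliminaries and Related Work}

\subsection{Notation and Basic Notions}

We write $[m]=\{1,\dots,m\}$ and $\log=\log_2$. The symbol $\subset$ denotes \emph{proper} inclusion. Two sets are \emph{incomparable} if neither is a subset of the other. The Fibonacci numbers start with $F_1=F_2=1$. All constants in asymptotic notation are absolute.

The rows and columns of $I\in\{0,1\}^{n\times m}$ are identified with the sets
\[
 R_i=\{j\mid I_{ij}=1\}\quad\text{and}\quad C_j=\{i\mid I_{ij}=1\}.
\]
The \emph{Boolean rank} $\rk(I)$ is the least number of rectangles (all-one submatrices) covering the $1$s of $I$. The essential part is defined in \cite{BeTr} through minimal intervals of the concept lattice. We use the equivalent description in \cite[Lemma~2]{BeTr}: $\ess(I)$ results from $I$ by simultaneously deleting every $1$ at a position $\langle i,j\rangle$ to which one of the following rules applies.
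\begin{itemize}
\item[--] \emph{Row rule}: $j\in R_{i'}\subset R_i$ for some $i'$.
\item[--] \emph{Column rule}: $i\in C_{j'}\subset C_j$ for some $j'$.
\end{itemize}
Put $\ess^0(I)=I$ and $\ess^{p+1}(I)=\ess(\ess^p(I))$, and let $R_i^p$ be the $i$th row of $\ess^p(I)$. We call
\[
 d(I)=\min\{p\mid \ess^{p+1}(I)=\ess^p(I)\}
\]
the \emph{depth} of $I$ and denote by $D(n,m)$ the largest depth of an $n\times m$ matrix. The following facts are immediate from the two rules.

\begin{observation}\label{obs}
\begin{itemize}
\item[\emph{(a)}] $\ess(I)\neq I$ if and only if a non-empty row is properly contained in another row, or the same happens for columns.
\item[\emph{(b)}] If $R_a^p\subset R_b^p$, then $R_a^p\cap R_b^t=\emptyset$ for all $t>p$.
\item[\emph{(c)}] The depth is unchanged by transposition and by adding zero or duplicate rows or columns.
\end{itemize}
\end{observation}

We need two external results. The first is the skew two-families theorem of Frankl \cite{Fr}: if $|A_t|\leq a$, $|B_t|\leq b$ and $A_t\cap B_t=\emptyset$ for $t\in[N]$, and $A_t\cap B_s\neq\emptyset$ whenever $t<s$, then $N\leq\binom{a+b}{a}$. The second follows from the prime number theorem with the classical error term \cite[Chapter~6]{MoVa}: the largest prime not exceeding $y$ is $y-O(y/\log y)$.

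\subsection{Related Work}

Formal concepts were used as factors in \cite{BeVy}. A recent survey of the Boolean rank is \cite{Pa}. The essential part, the inequality $\rk(I)\leq\rk(\ess(I))$, and the algorithm \textsc{GreEss} come from \cite{BeTr}. That it suffices to cover the essential entries was noted in \cite{GaGl}. In the language of formal concept analysis \cite{GaWi}, these entries are the double arrows of the complementary context. Iterated essential parts are used for factorization in \cite{BeOuTr}, and other ways of deleting $1$s so that factorizations can be recovered are developed in \cite{AvVi}. We know of no earlier non-trivial bound on the depth.

Several of our tools come from other areas. K\"orner and Simonyi \cite{KoSi} found the golden ratio as the growth rate of families of disjoint pairs of sets in which no member of a pair lies in the union of another pair. The idea of pairing a Fibonacci string with its shift, used in Section~\ref{sec:gold}, is theirs. The additional difficulty here is that the pairs must be linked into one path. For this we use a known Gray code for Fibonacci strings, see \cite{Kl}. The proof of Theorem~\ref{thm:upper} uses a logarithmic potential of the kind familiar from Euclid's algorithm and from splay trees \cite{SlTa}.

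\section{Depth of Matrices of a Given Size}

\subsection{Chains of Subtractions and the Upper Bound}

The column rule shrinks rows, so one might expect inclusions between rows and inclusions between columns to trigger each other. The following lemma shows that an inclusion between rows always has a predecessor among the rows.

\begin{lemma}\label{lem:pred}
If $\emptyset\neq R_a^{p+1}\subset R_b^{p+1}$, then $\emptyset\neq R_c^p\subset R_a^p$ for some $c$.
\end{lemma}
\begin{proof}
We may assume $p=0$. Suppose that there is no such $c$, so the row rule deletes nothing from row $a$. Let $j\in R_a$. Among the columns $j'$ with $a\in C_{j'}\subseteq C_j$, choose one for which $C_{j'}$ is minimal. The column rule does not apply to $\langle a,j'\rangle$, whence $j'\in R_a^1\subseteq R_b^1\subseteq R_b$. Thus $b\in C_{j'}\subseteq C_j$, i.e. $j\in R_b$. This proves $R_a\subseteq R_b$.

If $R_a=R_b$, then $R_a^1=R_b^1$. If $R_a\subset R_b$, then $R_a^1\cap R_b^1=\emptyset$. Both contradict the assumption.
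\end{proof}

Let $d=d(I)\geq1$. A \emph{row chain} of $I$ is a sequence $a_0,\dots,a_d$ of row indices, with repetitions allowed, such that the sets
\[
 X_t=R^t_{a_t}\quad\text{and}\quad W_t=R^t_{a_{t+1}}\qquad(0\leq t<d)
\]
satisfy $\emptyset\neq X_t\subset W_t$. A \emph{column chain} is a row chain of the transpose.

\begin{lemma}\label{lem:chain}
Every $n\times m$ matrix of depth $d\geq1$ has a row chain or a column chain. A row chain has the following properties.
\begin{itemize}
\item[\emph{(a)}] $|W_t|\geq|X_t|+|X_{t+1}|$ for $0\leq t\leq d-2$.
\item[\emph{(b)}] If $t<s$, then $X_t$ is not a proper subset of $W_s$. In particular, the sets $X_t$ are distinct.
\item[\emph{(c)}] The pairs $\{a_t,a_{t+1}\}$ are distinct, so $d\leq\binom n2$.
\end{itemize}
\end{lemma}
\begin{proof}
To obtain a chain, apply Observation~\ref{obs}\,(a) to $\ess^{d-1}(I)$ and then go back in time using Lemma~\ref{lem:pred} or its transpose.

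The three properties follow from Observation~\ref{obs}\,(b). For (a), it gives $X_{t+1}\subseteq W_t\setminus X_t$. For (b), if $X_t\subset W_s$, then $X_t\subset R^t_{a_{s+1}}$, so $X_t\cap W_s=\emptyset$, a contradiction. For (c), the rows $a_t$ and $a_{t+1}$ are disjoint at all times after $t$.
\end{proof}

\begin{example}
The matrix of \cite[Example~1]{BeTr} has six rows and the columns $a,\dots,e$. Its rows evolve as follows.
\[
\begin{array}{c|cccccc}
 &1&2&3&4&5&6\\ \hline
 I&abd&ade&bc&d&abcd&abe\\
 \ess(I)&ab&e&c&d&\emptyset&be\\
 \ess^2(I)&a&e&c&d&\emptyset&b
\end{array}
\]
The depth is $2$, and $4,2,6$ is a row chain. Row $2$ needs both rules to become a subset of row $6$. As Lemma~\ref{lem:pred} predicts, the column rule alone does not achieve this.
\end{example}

\begin{theorem}\label{thm:upper}
For every Boolean matrix $I$,
\[
 d(I)\leq 1+\max\Bigl\{\sum_{R_i\neq\emptyset}\log|R_i|,\ \sum_{C_j\neq\emptyset}\log|C_j|\Bigr\}.
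\]
If $I$ has a row chain, the first sum may be used in place of the maximum.
\end{theorem}
\begin{proof}
We may assume that $d=d(I)\geq2$ and that $I$ has a row chain. By Lemma~\ref{lem:chain}\,(a), $|W_{t-1}|\geq2\sqrt{|X_{t-1}|\,|X_t|}$. Hence
\[
 \prod_{t=1}^{d-1}\frac{|R^{t-1}_{a_t}|}{|R^t_{a_t}|}
 =\prod_{t=1}^{d-1}\frac{|W_{t-1}|}{|X_t|}
 \geq 2^{d-1}\sqrt{\frac{|X_0|}{|X_{d-1}|}}.
\]
Let $L=\{a_1,\dots,a_{d-1}\}$. For $a\in L$, let $Z_a=X_t$ for the last $t\leq d-1$ with $a_t=a$. Since rows only shrink, the factors on the left with $a_t=a$ have product at most $|R_a|/|Z_a|$. Therefore
\begin{equation}\label{eq:pot}
 d\leq 1+\tfrac12\log|X_{d-1}|+\sum_{a\in L}\log\frac{|R_a|}{|Z_a|}.
\end{equation}
All the sets $Z_a$ are non-empty and one of them is $X_{d-1}$. The theorem follows.
\end{proof}

\subsection{Suppressing the Column Rule}

For lower bounds it is convenient to work with one rule only. Let $\rho(M)$ result from $M$ by the row rule alone, and let $d_\rho(M)$ be the least $p$ with $\rho^{p+1}(M)=\rho^p(M)$. A few extra rows and columns make $\ess$ behave as $\rho$.

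\begin{lemma}\label{lem:guard}
\begin{itemize}
\item[\emph{(a)}] If the columns of $M$ are pairwise incomparable, then $\ess^p(M)=\rho^p(M)$ for all $p$.
\item[\emph{(b)}] Let $M$ be an $n\times m$ matrix with $m\geq2$, and let $\gamma=2\lceil\log m\rceil+4$. There is an $(n+\gamma)\times(m+\gamma)$ matrix $I$ with $d(I)\geq d_\rho(M)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Clearly $\ess(M)=\rho(M)$, so it suffices to show that the columns of $\rho(M)$ are pairwise incomparable. For $j\neq j'$, some row $R$ of $M$ contains $j$ but not $j'$. Take a minimal row $R'$ with $j\in R'\subseteq R$. In $\rho(M)$, this row still contains $j$ and does not contain $j'$.

(b) Add $\gamma$ zero columns to $M$ and then $\gamma$ new rows indexed by $\Z_\gamma$. Fill in the new rows so that the $m+\gamma$ columns meet them in distinct sets of size $\gamma/2$, with the new columns receiving the $\gamma$ cyclic intervals of that length. This is possible since $\binom{\gamma}{\gamma/2}\geq2^{\gamma/2}\geq4m\geq m+\gamma$. By (a), $\ess^p(I)=\rho^p(I)$ for the resulting matrix $I$.

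On the new columns, the new rows are non-empty and pairwise incomparable, and the old rows are empty. As long as this holds, no new row is contained in another row. Thus only old rows are subtracted, and the new columns do not change. By induction, the old rows of $\rho^p(I)$ are the rows of $\rho^p(M)$.
\end{proof}

\subsection{Matrices Attaining the Bound}

To come close to equality in (\ref{eq:pot}), most steps should remove half of a single row, and the remaining half should trigger the next step. The rows will be built from sets which split into two translates of a smaller set and contain no third one. Put
\[
 g_j=2^j-1,\qquad Q_0=\{0\},\qquad Q_j=Q_{j-1}\cup(Q_{j-1}+g_j).
\]

\begin{lemma}\label{lem:cube}
Let $j\geq1$ and let $q\geq2^{j+1}$ be a prime. In $\Z_q$, the union defining $Q_j$ is disjoint, the $q$ translates of $Q_j$ are distinct, and $x+Q_{j-1}\subseteq Q_j$ only for $x\in\{0,g_j\}$.
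\end{lemma}
\begin{proof}
In the integers, $\max Q_j=2^{j+1}-j-2$. Hence the second half of $Q_j$ begins at distance exactly $j$ after the end of the first half. By induction, consecutive elements of $Q_{j-1}$ differ by less than $j$. Also $q-\max Q_j>j$. A translate of $Q_{j-1}$ lying in $Q_j$ modulo $q$ can thus cross neither of the two gaps between the halves, so it equals one of the halves. Finally, since $q$ is prime, every non-empty proper subset of $\Z_q$ has $q$ distinct translates.
\end{proof}

Suppose that the rows are the sets $x+Q_j$ and that one of them is cut down to a translate of $Q_{j-1}$. This half is subtracted from a second row, whose remaining half is subtracted from a third, and so on around $\Z_q$. In the next lemma, auxiliary columns start such a wave, make it run in one direction, and start the next wave when it has finished.

\begin{lemma}\label{lem:main}
Let $h,\kappa\geq1$, let $q\geq2^{h+1}$ be a prime, and let $1\leq c\leq q^\kappa$. There is a matrix $M$ with $c(q+2h)$ rows and at most $7\kappa q$ columns such that $d_\rho(M)\geq cqh$.
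\end{lemma}
\begin{proof}
\emph{Data columns.} Fix $V\subseteq\Z_q^\kappa$ with $|V|=c$. The data columns are the elements of $[\kappa]\times\{0,1,2\}\times\Z_q$. For $0\leq j\leq h$, $v\in V$ and $x\in\Z_q$, put
\[
 B_j(v,x)=\{(l,\lambda,x+\lambda v_l+y)\mid l\in[\kappa],\ \lambda\in\{0,1,2\},\ y\in Q_j\}.
\]
We say that this set has \emph{level} $j$ and \emph{belongs to} $v$. By Lemma~\ref{lem:cube}, the sets of a given level are distinct and have the same size, and $B_j(v,x)$ is the disjoint union of $B_{j-1}(v,x)$ and $B_{j-1}(v,x+g_j)$. Moreover,
\begin{equation}\label{eq:B}
 B_{j-1}(v',x')\subseteq B_j(v,x)\quad\text{only if}\quad v'=v\ \text{ and }\ x'\in\{x,x+g_j\}.
\end{equation}
Indeed, the inclusion gives $x'-x+\lambda(v'_l-v_l)\in\{0,g_j\}$ for all $l$ and $\lambda$. If $v'_l\neq v_l$, the three values of $\lambda$ would give three distinct residues.

\emph{Markers.} A \emph{phase} is a pair $(j,v)\in[h]\times V$. Number the phases $1,\dots,ch$ in an order in which $j$ does not increase. Let $\beta=\kappa\lceil\log q\rceil$. For every $j\in[h]$ take two blocks of $2\beta$ new columns each. Assign to the $c$ phases $\pi=(j,v)$ distinct $\beta$-subsets $T_\pi$ of the first block and distinct $\beta$-subsets $U_\pi$ of the second. This is possible since $\binom{2\beta}{\beta}\geq2^\beta\geq c$. We call these subsets \emph{markers}. With $f=\lfloor\log q\rfloor$, the blocks have $4h\beta\leq4\kappa(f^2-1)\leq4\kappa q$ columns in total. Thus there are at most $7\kappa q$ columns.

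\emph{Rows.} Put $S_0(v,x)=B_0(v,x)$, and for $\pi=(j,v)$ define recursively
\begin{align*}
 P_\pi&=S_{j-1}(v,0)\cup T_\pi,\\
 S_j(v,0)&=P_\pi\cup S_{j-1}(v,g_j),\\
 S_j(v,x)&=S_{j-1}(v,x)\cup S_{j-1}(v,x+g_j)\qquad(x\neq0).
\end{align*}
By induction, $S_j(v,x)$ consists of $B_j(v,x)$ and some markers $T_{(i,v)}$ with $i\leq j$, and it has a marker only if $0\in x+Q_j$. Hence at most one of $S_{j-1}(v,x)$ and $S_{j-1}(v,x+g_j)$ has a marker, and all three unions are disjoint. We also see that
\begin{equation}\label{eq:mark}
 \text{for $\pi=(j,v)$, the sets $P_\pi$ and $S_j(v,x)$ have only markers $T_\sigma$ with $\sigma\geq\pi$.}
\end{equation}
The $c(q+2h)$ rows of $M$ are the sets $S_h(v,x)$, the set $U_1$, the sets $U_\sigma\cup P_\sigma$ for all phases $\sigma$, and the sets $T_{\sigma-1}\cup U_\sigma$ for all phases $\sigma>1$.

\emph{The run.} We claim that the iteration of $\rho$ passes through the phases in order, and that at the beginning of phase $\pi=(j,v)$ the rows are
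\begin{itemize}
\item[--] $U_\sigma$ for $\sigma\leq\pi$, and $T_\sigma$ for $\sigma<\pi$;
\item[--] $U_\sigma\cup P_\sigma$ for $\sigma\geq\pi$, and $T_{\sigma-1}\cup U_\sigma$ for $\sigma>\pi$;
\item[--] all $S_{j-1}(v',x)$ with $(j,v')<\pi$, and all $S_j(v',x)$ with $(j,v')\geq\pi$.
\end{itemize}
This holds for $\pi=1$. With $g=g_j$, the phase consists of the following steps, in each of which the larger row is replaced by the remainder.
\[
\begin{array}{lll}
 &\text{inclusion}&\text{remainder}\\ \hline
 \text{(i)}&U_\pi\subset U_\pi\cup P_\pi&P_\pi\\
 \text{(ii)}&P_\pi\subset S_j(v,0)&S_{j-1}(v,g)\\
 \text{(iii)}&S_{j-1}(v,sg)\subset S_j(v,sg),\quad s=1,\dots,q-1&S_{j-1}(v,(s+1)g)\\
 \text{(iv)}&S_{j-1}(v,0)\subset P_\pi&T_\pi\\
 \text{(v)}&T_\pi\subset T_\pi\cup U_{\pi+1}&U_{\pi+1}
\end{array}
\]
Step (v) is omitted in the last phase. Since $g$ generates $\Z_q$, these $q+3$ steps produce the rows claimed for phase $\pi+1$. It remains to check that before each step, the displayed inclusion is the only proper inclusion between rows.

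Every row meets each block in nothing or in exactly one marker. So in any inclusion, each marker of the smaller row is a marker of the larger one. There are three cases for the smaller row.

\emph{Case 1: it has a marker $U_\sigma$.} If $\sigma<\pi$, no other row has this marker. If $\sigma=\pi$, the only possibility is (i). If $\sigma>\pi$, the two rows with this marker are $T_{\sigma-1}\cup U_\sigma$ and $U_\sigma\cup P_\sigma$. They are incomparable, because only the second has data columns and, by (\ref{eq:mark}), only the first has $T_{\sigma-1}$.

\emph{Case 2: it equals $T_\sigma$.} If $\sigma<\pi$, no other row has this marker, by (\ref{eq:mark}). The row $T_\pi$ appears only after step (iv), and then the only possibility is (v).

\emph{Case 3: it equals $P_\pi$ or one of the sets $S_{j-1}(v',x)$, $S_j(v',x)$.} Call such rows \emph{working rows}. No row has a data part of level above $j$. By (\ref{eq:B}) and the distinctness of the sets of one level, the data parts of the two rows belong to the same $v'$. A row $U_\sigma\cup P_\sigma$ with $\sigma=(i,v')$ has level $i-1$, and while it is present, all working rows belonging to $v'$ have level at least $i$. So the larger row is a working row too.

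If $v'\neq v$, the working rows belonging to $v'$ have distinct data parts of the same level and are incomparable. The same holds for $v'=v$ before step (i) and after step (iv). In between, the working rows belonging to $v$ are, for some $0\leq s\leq q$,
\[
 P_\pi,\qquad S_{j-1}(v,ug)\ \ (1\leq u\leq s),\qquad S_j(v,ug)\ \ (s\leq u\leq q-1).
\]
By (\ref{eq:B}), their data parts are comparable only for the pair displayed in (ii), (iii) or (iv), according as $s=0$, $0<s<q$ or $s=q$, and for the pair $P_\pi$, $S_j(v,-g)$. The latter rows are incomparable, since $S_j(v,-g)$ has the larger data part but lacks $T_\pi$.

This proves the claim, and $d_\rho(M)\geq ch(q+3)-1\geq cqh$.
\end{proof}

When there are many more rows than columns, the sets $X_t$ cannot all become small, because they are distinct. The next theorem shows that this is the only further obstruction.

\begin{theorem}\label{thm:size}
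Let $3\leq m\leq n\leq\binom{m}{\lfloor m/3\rfloor}$, and let $k$ be the least integer with $\binom mk\geq n$. Then
\[
 D(n,m)=n\log\frac mk+O(n).
\]
In particular, $n\log n-O(n)\leq D(n,n)\leq n\log n+1$.
\end{theorem}
\begin{proof}
Put $\mu=m/k$. Since $k\leq m/3$, we have $\binom m{i+1}\geq2\binom mi$ for $0\leq i<k$.

\emph{Upper bound.} Let $I$ have depth $d\geq2$ and suppose first that it has a row chain. The sets $Z_a$ in (\ref{eq:pot}) are distinct by Lemma~\ref{lem:chain}\,(b). For $1\leq l<k$, at most $\binom m{k-l}\leq2^{1-l}n$ of them have size $k-l$, and $\log\frac k{k-l}\leq l$. Hence
\[
 d\leq1+\tfrac12\log m+n\log\mu+n\sum_{l\geq1}l\,2^{1-l}\leq n\log\mu+5n.
\]
If $I$ has a column chain, Theorem~\ref{thm:upper} gives
\[
 d\leq1+m\log n=1+m\log\mu+m\log k+m\log\frac nm.
\]
The last term is at most $n$. So is $m\log k$, since for $k\geq2$ we have $n>\binom m{k-1}\geq2^{k-2}m\geq m\log k$. Again $d\leq n\log\mu+5n$.

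\emph{Lower bound.} We may assume that $\mu$, and hence $m$, exceeds any fixed constant, since otherwise $n\log\mu=O(n)$. Put
\[
 \gamma=2\lceil\log m\rceil+4,\qquad n'=n-\gamma,\qquad c=\lceil28n'/\mu\rceil,\qquad y=n'/c.
\]
Then $\gamma\leq m/2$ and $n'\geq\mu/2$, so $\mu/30\leq y\leq\mu/28$. Let $\kappa=2k$ and $h=\lfloor\log y\rfloor-2$, and let $q$ be the largest prime not exceeding $y-2h$. Then $q=y-O(y/\log y)$, so $q\geq y/2\geq2^{h+1}$. Also
\[
 c\leq n\leq\binom mk\leq(e\mu)^k\leq q^{2k}.
\]
Lemma~\ref{lem:main} provides a matrix with at most $cy=n'$ rows and at most $14kq\leq m/2$ columns. Lemma~\ref{lem:guard}\,(b) adds at most $\gamma$ rows and columns. After padding with zeros, we obtain an $n\times m$ matrix of depth at least
\[
 cqh\geq n'\bigl(1-O(1/\log y)\bigr)(\log y-3)=n'\log\mu-O(n).
\]
Since $\gamma\log\mu=O(\log^2m)=O(n)$, the lower bound follows.

For $n=m$ we have $k=1$, and the stated upper bound is Theorem~\ref{thm:upper}.
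\end{proof}

\section{Depth in Terms of Attributes and Factors}

\subsection{Separated Sequences}

Both remaining constructions use long sequences of subsets of a small set. Call $X_0,\dots,X_N$ \emph{separated} if these sets are pairwise incomparable and
\[
 X_t\subseteq X_s\cup X_{s+1}\quad\text{only for}\quad t\in\{s,s+1\}.
\]
In this case the unions $X_s\cup X_{s+1}$ are pairwise incomparable as well, and none of them is contained in any $X_t$. The next lemma shows that it suffices to verify the condition within the classes of a coloring with few colors.

\begin{lemma}\label{lem:tag}
Let $N\geq1$, let $Y_0,\dots,Y_N\subseteq[\ell]$, and let $\chi$ color $\{0,\dots,N\}$ with at most $K$ colors. Suppose that the conditions
\begin{equation}\label{eq:tag}
 t\equiv u\!\!\pmod 2,\qquad\chi(t)=\chi(u),\qquad Y_t\subseteq Y_u\cup Y_v\ \text{ for some }v=u\pm1
\end{equation}
together imply $t=u$. Then there is a separated sequence $X_0,\dots,X_N$ of subsets of a set $G$ of size $\ell+4\lceil\log K\rceil+8$, with $X_t\cap X_{t+1}=Y_t\cap Y_{t+1}$, in which every $X_t$ and every $G\setminus(X_t\cup X_{t+1})$ has at least two elements.
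\end{lemma}
\begin{proof}
Let $\beta=\lceil\log K\rceil+2$ and add to $[\ell]$ two blocks of size $2\beta$, an even one and an odd one. In each block, encode the colors by distinct $\beta$-subsets. Let $X_t$ consist of $Y_t$ and the code of $\chi(t)$ in the block given by the parity of $t$.

If $X_t\subseteq X_s\cup X_{s+1}$, let $u\in\{s,s+1\}$ have the parity of $t$. Comparing the codes gives $\chi(t)=\chi(u)$, so (\ref{eq:tag}) holds and $t=u$. Likewise, $X_t\subseteq X_u$ implies (\ref{eq:tag}). The other assertions are clear.
\end{proof}

\subsection{Number of Attributes and the Golden Ratio}\label{sec:gold}

\begin{theorem}\label{thm:gold}
Every Boolean matrix with $m$ columns has depth less than $F_{m+3}$. For all sufficiently large $m$, some Boolean matrix with $m$ columns has depth at least $\varphi^m/m^{16}$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Let $d\geq1$ be the depth. If there is a column chain, then $d\leq\binom m2<F_{m+3}$ by Lemma~\ref{lem:chain}\,(c). Otherwise take a row chain. For $0\leq b\leq m$, let $N_b$ be the number of $t\leq d-2$ with $|X_{t+1}|\geq|X_t|+b$.

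Consider those $t$ counted by $N_b$ for which $|X_t|=a$, where $a\geq1$. By Lemma~\ref{lem:chain}\,(a), $|W_t|\geq2a+b$. For two such indices $t<s$, we have $X_t\neq W_s$ by size, so $X_t\not\subseteq W_s$ by Lemma~\ref{lem:chain}\,(b). Frankl's theorem, applied to the pairs $(X_t,[m]\setminus W_t)$, shows that there are at most $\binom{m-b-a}{a}$ such indices. Summing over $1\leq a\leq(m-b)/2$ gives
\[
 N_b\leq F_{m-b+1}-1.
\]
The increases of the sequence $|X_0|,\dots,|X_{d-1}|$ therefore add up to
\[
 \sum_{b=1}^mN_b\leq F_{m+2}-1-m.
\]
The decreases add up to at most $m$ more, so there are at most $F_{m+2}-1$ of them. The number of the other steps is $N_0\leq F_{m+1}-1$. Hence $d-1\leq F_{m+3}-2$.

\emph{Lower bound.} Call a set of integers \emph{sparse} if it has no two consecutive elements. Put $L_0=(\emptyset)$ and $L_1=(\emptyset,\{1\})$. Let $L_\ell$ be the reversal of $L_{\ell-1}$, followed by the reversal of $L_{\ell-2}$ with $\ell$ added to each set. Since $L_{\ell-1}$ begins with the last set of $L_{\ell-2}$, induction shows that $L_\ell$ lists all sparse subsets of $[\ell]$ as $A_0,\dots,A_N$, where $N=F_{\ell+2}-1$, and that $A_t$ and $A_{t+1}$ differ in a single element $p_t$. Put $p_{-1}=p_N=0$ and
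\[
 Y_t=\begin{cases}A_t&\text{for even }t,\\ A_t+1&\text{for odd }t,\end{cases}
 \qquad
 \chi(t)=\Bigl(|A_t|,\ \sum_{x\in A_t}x,\ p_{t-1},\ p_t\Bigr).
\]
The sets $Y_t$ lie in $[\ell+1]$, and there are at most $(\ell+1)^5$ colors. Since $A_t\cup A_{t+1}$ is sparse, $Y_t\cap Y_{t+1}=\emptyset$.

Assume (\ref{eq:tag}), and let $p$ be the element in which $A_u$ and $A_v$ differ. As $\chi(t)=\chi(u)$, we have $p\in\{p_{t-1},p_t\}$. So $A_t\cup\{p\}$ is sparse, and $p\pm1\notin A_t$. The only possible element of $Y_u\cup Y_v$ outside $A_u\cup(A_u+1)$ is $p+1$ if $u$ is even, and $p$ if $u$ is odd. In both cases it is not in $Y_t$. Thus
\[
 Y_t\subseteq\bigcup_{x\in A_u}\{x,x+1\}.
\]
The pairs on the right are disjoint, and $Y_t$ is sparse and has $|A_u|$ elements. Hence $Y_t$ takes exactly one element from each pair. The set $Y_u$ takes all the smaller elements or all the larger ones, and it has the same sum as $Y_t$. So $Y_t=Y_u$ and $t=u$.

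Lemma~\ref{lem:tag} gives a separated sequence $X_0,\dots,X_N$ in which consecutive sets are disjoint. Put $W_s=X_s\cup X_{s+1}$, and let $M$ have the rows $X_0,W_0,\dots,W_{N-1}$. By induction, the rows of $\rho^s(M)$ for $s\leq N$ are
\[
 X_0,\dots,X_s,\ W_s,\dots,W_{N-1},
\]
because for $s<N$ the only inclusion among these sets is $X_s\subset W_s$, and its remainder is $X_{s+1}$. Thus $d_\rho(M)=N$.

After applying Lemma~\ref{lem:guard}\,(b), we have $\ell+22\log\ell+O(1)$ columns. Given $m$, we may therefore take $\ell=m-22\log m-O(1)$. Since $22\log\varphi<16$, we get $N\geq\varphi^m/m^{16}$ for large $m$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:size} gives no useful lower bound when $m/k$ is small. However, initial segments of the sequence just constructed give $D(n,m)\geq n-O(\log m)$ for $n\leq\varphi^m/m^{16}$. Hence, for large $m$,
\[
 D(n,m)=\Theta\bigl(n\log(m/k)\bigr)\quad\text{whenever}\quad m\leq n\leq\varphi^m/m^{16}.
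\]
Beyond this range, further rows increase the maximum depth by at most a factor polynomial in $m$.
\end{remark}

\subsection{Number of Factors}

A matrix with $m$ columns has Boolean rank at most $m$, so one may ask whether Theorem~\ref{thm:gold} holds with the rank in place of $m$. It does not. The reason is that a single application of $\ess$ can produce the complement of a matrix of small rank.

\begin{theorem}\label{thm:rank}
The largest depth of a matrix of Boolean rank at most $r$ is at most $r2^r+1$ and at least $\Omega(2^r/r^{12})$.
\end{theorem}
\begin{proof}
Such a matrix has at most $2^r$ distinct rows and at most $2^r$ distinct columns. The upper bound follows from Observation~\ref{obs}\,(c) and Theorem~\ref{thm:upper}.

For the lower bound, let $N=2^\ell-1$ and let $Y_0,\dots,Y_N$ be a binary Gray code, i.e. a list of all subsets of $[\ell]$ in which consecutive sets differ in one element. Color $t$ by the size and the sum of $Y_t$, using at most $(\ell+1)^3$ colors. For $v=u\pm1$, the set $Y_u\cup Y_v$ has at most $|Y_u|+1$ elements, so its subsets of size $|Y_u|$ have distinct sums. Hence (\ref{eq:tag}) implies $t=u$. Let $X_0,\dots,X_N\subseteq G$ be given by Lemma~\ref{lem:tag}, so that $|G|=\ell+12\log\ell+O(1)$, and put $W_s=X_s\cup X_{s+1}$. Define
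\[
 I=\begin{pmatrix}J&A\\ B&\mathrm{Id}\end{pmatrix},
 \qquad A_{tz}=1\text{ iff }z\in X_t,\qquad B_{zs}=1\text{ iff }z\notin W_s.
\]
Here $0\leq t\leq N$, $0\leq s<N$ and $z\in G$, the block $J$ consists of $1$s, and $\mathrm{Id}$ is the identity matrix indexed by $G$. For each $z\in G$, the product of column $z$ and row $z$ is a rectangle contained in $I$. These rectangles and $J$ cover $I$, so $\rk(I)\leq|G|+1$.

On the columns in $G$, the upper rows are pairwise incomparable sets of size at least two, and the lower rows are distinct singletons. Hence the inclusions between rows are exactly those of row $z$ in row $t$ for $z\in X_t$. Likewise, the inclusions between columns are exactly those of column $z$ in column $s$ for $z\notin W_s$. The two rules thus delete $A$ and $B$ and keep $\mathrm{Id}$. They delete the entry $\langle t,s\rangle$ of $J$ exactly when $X_t\not\subseteq W_s$. Therefore
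\[
 \ess(I)=\begin{pmatrix}M&0\\0&\mathrm{Id}\end{pmatrix},\qquad M_{ts}=1\text{ iff }t\in\{s,s+1\}.
\]
The columns of this matrix are pairwise incomparable, so by Lemma~\ref{lem:guard}\,(a) only the row rule acts from now on. The rows of $M$ are
\[
 \{0\},\ \{0,1\},\ \dots,\ \{N-2,N-1\},\ \{N-1\}.
\]
A two-element row changes only after a neighboring row has become a singleton. By induction, for $1\leq t<N/2$, row $t$ becomes $\{t\}$ in the $t$th further step. Hence $d(I)\geq2^{\ell-1}$, and we may take $\ell=r-12\log r-O(1)$.
\end{proof}

\begin{remark}
The inequality $\rk(I)\leq\rk(\ess(I))$ is shown in \cite{BeTr} to be strict for a matrix with ranks $3$ and $4$. In the matrix $M$ above, no rectangle contains two of the $N$ entries $\langle s,s\rangle$, since $M_{ss'}=0$ for $s<s'$. Thus $\rk(I)\leq r$ is compatible with $\rk(\ess(I))=\Omega(2^r/r^{12})$. This is best possible up to the polynomial factor, because equal rows of $I$ remain equal in $\ess(I)$, which gives $\rk(\ess(I))\leq2^r$.
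\end{remark}

\section{Computing the Iteration}

Computing $\ess(I)$ by comparing all pairs of rows and all pairs of columns takes time $O(nm(n+m))$. Doing so in every step costs $\Theta(n^4\log n)$ on the worst square matrices, by Theorem~\ref{thm:size}. Counters of the kind used for Horn satisfiability \cite{DoGa} remove the dependence on the depth.

\begin{theorem}
The depth of $I\in\{0,1\}^{n\times m}$, together with the step in which each deleted $1$ disappears, can be computed in time $O(nm(n+m))$.
\end{theorem}
\begin{proof}
Maintain the size of each row and the number $|R_a\setminus R_b|$ for each ordered pair of rows, and likewise for columns. Maintain also a doubly linked list of the \emph{live} pairs, in which the first set is non-empty and properly contained in the second. The initialization takes time $O(nm(n+m))$. Deleting a single $1$ affects $O(n+m)$ counters and pairs, and there are at most $nm$ deletions.

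To perform a step, first go through the live pairs and mark the entries to be deleted, and then delete the marked entries. Marking costs $O(m)$ per pair of rows and $O(n)$ per pair of columns. By Observation~\ref{obs}\,(b), a pair is live at the beginning of at most one step. The total cost of marking is thus $O(n^2m+m^2n)$. The iteration ends when a step would begin with no live pair.
\end{proof}

\section{Conclusions}

We determined how long the iteration of the essential part can run. The maximum is $n\log_2n+O(n)$ for $n\times n$ matrices. Up to polynomial factors, it is $\varphi^m$ for $m$ attributes and $2^r$ for $r$ factors. All three upper bounds rest on the fact that a run contains a chain of subtractions among rows only or among columns only.

The polynomial factors in Theorems~\ref{thm:gold} and~\ref{thm:rank} remain undetermined. In particular, we do not know whether the maximum depth with $m$ attributes is $\Theta(\varphi^m)$. We also do not know whether $(n\log n-D(n,n))/n$ has a limit. Our results concern the worst case, and the depth of random Boolean products, such as the synthetic data in \cite{BeTr}, is a separate problem. Finally, since one step can increase the Boolean rank exponentially, it would be useful to identify classes of matrices for which the rank stays small throughout the iteration.

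\end{document}
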